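# The Value of Look-Ahead in Generative Cooperative Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Cooperative Networks train a text generator $p$ by repeatedly replacing it with the distribution proportional to $pD$, where $D$ is a discriminator. That distribution is hard to sample, so decoders approximate it by searching ahead with a discriminator that scores prefixes. We ask how many training rounds this search saves. For sequences of length $L$, optimal discriminators, and an initial generator that errs at every position, the best decoder looking $k$ tokens ahead needs $\Theta(L/k+\log L)$ rounds. When log-likelihood ratios have square-root fluctuations, decoding in fixed blocks of $k$ tokens needs $\Theta(L/\sqrt k)$ rounds. Sampling exactly from $pD$ then takes order $\sqrt L$ rounds, exponentially more than a search that stops once the discriminator is convinced. We also find the constants at both ends. Exact sampling follows an explicit Gaussian profile, and decoding without look-ahead removes three bits of divergence per round in the limit of small token-level errors.

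## 1 Introduction

In a Generative Adversarial Network (Goodfellow et al., 2014), a generator improves by using the scores of a classifier trained to tell its outputs from real data. For text, these scores can also guide decoding. A discriminator trained on prefixes can steer a beam search (Scialom et al., 2020), and the generator can be retrained on the steered outputs (Scialom et al., 2021).

Generative Cooperative Networks (GCN; Lamprier et al., 2022) give this cooperation a precise target, $p_{t+1}\propto p_tD_{t+1}$. With optimal discriminators and exact fitting, the iterates converge to the data distribution. The target is normalized over whole sequences, and token-by-token decoding may reach prefixes whose continuations all look fake. Lamprier et al. therefore propose samples by Monte Carlo Tree Search (MCTS) and correct them with importance weights.

This design treats the exact target as the ideal and look-ahead as the means of approaching it. But the target is only one step of an iteration, and a decoder that misses it could still be a good teacher. We therefore ask: **how does the number of training rounds depend on how far the decoder looks ahead, and is the exact target the best choice?**

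The answer depends on a feature of the GCN discriminator. It judges the entire prefix, so once a real prefix is clearly beyond the generator's reach, all nearby continuations score almost 1 and teach almost nothing. Look-ahead helps by reaching continuations on which the scores differ again.

We prove three results:

- Convergence needs no look-ahead. A broad family of decoders, including the myopic one, satisfies the same pointwise halving inequality as the exact target.
- The optimal number of rounds at depth $k$ is $\Theta(L/k+\log L)$. It is attained by sampling in proportion to $pD$ on a tree that is stopped early.
- Fixed blocks need $\Theta(L/\sqrt k)$ rounds. We give the leading constant for $k=L$, and for $k=1$ when token-level errors are small.

## 2 Cooperative Networks with Look-Ahead

Let $\mathcal V$ be a finite vocabulary and $\mathcal Y=\mathcal V^L$. The data distribution $p_d$ and the initial generator $p_0$ are positive on $\mathcal Y$. For a prefix $x$, we write $p(x)$ for its marginal probability. As in the convergence theorem of Lamprier et al., both networks are fitted exactly. The discriminator trained against $p_t$ is then

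$$D_{t+1}(x)=\frac{p_d(x)}{p_d(x)+p_t(x)}$$

on every prefix, and $p_{t+1}$ is the output distribution of the decoder. We consider decoders that weight each next token $a$ by a value:

$$p_{t+1}(a\mid x)\propto p_t(a\mid x)\,V_{t+1}(x,a).\tag{1}$$

A decoder has **depth $k$** if each $V_{t+1}(x,a)$ lies between the smallest and largest scores $D_{t+1}(xv)$ over continuations with $1\le |v|\le k$. The values are otherwise arbitrary. They may be averages or maxima, may change with the round, and may be chosen with full knowledge of $p_d$. A value that is constant in $a$ leaves the token *unguided*. The cost of a decoder is

$$T(\varepsilon)=\min\{t:\mathrm{TV}(p_t,p_d)\le\varepsilon\}.$$

A **tree decoder** grows a tree of continuations at each prefix $x$. The root is expanded, and every expanded node has all its children. The value $V_{t+1}(x,a)$ is the expected score of the leaf reached from $xa$ under $p_t$. The decoder is **nested** if the tree at $xa$ contains the subtree rooted at $xa$ of the tree at $x$.

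If a tree grown at $u$ is kept until one of its leaves is reached, the factors in (1) telescope. The leaf $uv$ is then chosen with probability

$$p_{t+1}(v\mid u)\propto p_t(v\mid u)\,D_{t+1}(uv).\tag{2}$$

We call this a **search** at $u$. The **$k$-block decoder** performs successive searches on full trees of depth $k$. It is the *myopic decoder* when $k=1$ and the *exact sampler* of the GCN target when $k=L$. Block decoders are nested, as is a window of depth $k$ that slides by one token. In the large-batch limit, the importance weights of Lamprier et al. reproduce the exact target for any proposal with full support.

Our first theorem shows that all these decoders converge (proof in Appendix A.1).

**Theorem 2.1.** *For every nested tree decoder and every $y\in\mathcal Y$,*

$$\frac{p_d(y)}{p_{t+1}(y)}-1\le\frac12\left(\frac{p_d(y)}{p_t(y)}-1\right).\tag{3}$$

*Hence $\mathrm{TV}(p_t,p_d)$ is non-increasing and $\chi^2(p_d\|p_t)\le2^{-t}\chi^2(p_d\|p_0)$.*

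The initial divergence is typically exponential in $L$, so this guarantees only $O(L)$ rounds. To separate the decoders, we assume that the initial generator makes a bounded, non-negligible error at each position.

**(H1)** There are $\lambda,\gamma>0$ such that, for all $x$ with $|x|<L$ and all $a$,

$$p_d(a\mid x),\ p_0(a\mid x)\ge e^{-\lambda},\qquad \sum_{a'}\sqrt{p_d(a'\mid x)\,p_0(a'\mid x)}\le e^{-\gamma}.$$

No independence or mixing is required.

> **Algorithm 1: Cooperation with early stopping**
>
> **Input:** $p_0$, depth $k$, constants $\lambda,\gamma$, accuracy $\varepsilon$. Each round fits the discriminator, decodes as specified, and fits the generator to the output.
>
> 1. Set the frontier $\mathcal F\leftarrow\{\emptyset\}$.
> 2. While $\mathcal F\ne\mathcal Y$:
>    - Run one *search round*. Decode unguided until reaching $u\in\mathcal F$. If $|u|<L$, put $n=\min(k,L-|u|)$ and $h=2\gamma n/3$. Grow a tree at $u$, making $uv$ a leaf as soon as $|v|=n$ or $\operatorname{logit}D(uv)\ge\operatorname{logit}D(u)+h$. Choose a leaf by (2), and finish unguided.
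>    - Replace each incomplete $u\in\mathcal F$ by all the leaves of its tree.
>    - Run $J=3+\lceil\lambda/\log2\rceil$ rounds that are myopic until $\mathcal F$ is reached and unguided afterwards.
> 3. Run $\lceil\log_2(1/\varepsilon)\rceil$ myopic rounds.

Our main theorem says that this algorithm is optimal up to constants at every depth (proof in Appendix A.2).

**Theorem 2.2.** *Assume (H1) and fix $\varepsilon\in(0,1)$. There are $c,C,L_0>0$, depending only on $\lambda,\gamma,\varepsilon$, such that for all $L\ge L_0$ and $1\le k\le L$:*

1. *Every depth-$k$ decoder has $T(\varepsilon)\ge c\,(L/k+\log L)$.*
2. *Algorithm 1 has depth $k$ and stops within $C\,(L/k+\log L)$ rounds. Its output satisfies $p_t(y)\ge(1-\varepsilon)p_d(y)$ for every $y$.*

To see why early stopping helps, note that $p_tD_{t+1}=p_d(1-D_{t+1})$. A search therefore reproduces the data distribution on its leaves when they all have the same score. Stopping at a fixed logit makes $1-D_{t+1}$ constant up to a bounded factor, except on leaves that real text rarely reaches.

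## 3 Cooperating in Fixed Blocks

We now turn to the standard decoders, whose leaves have equal lengths and can have widely varying logits.

### 3.1 Number of rounds

Let $k$ divide $L$. For a prefix $u$ at which a block starts, draw the next block $v$ from $p_d(\cdot\mid u)$ and set

$$X_u=\log\frac{p_d(v\mid u)}{p_0(v\mid u)},\qquad m_u=\mathbb EX_u.$$

**(H2)** There is $K\ge1$ such that, for all such $u$ and all real $\theta$,

$$\mathbb Ee^{\theta(X_u-m_u)}\le e^{Kk\theta^2},\qquad \operatorname{Var}X_u\ge k/K.$$

Thus $X_u$ fluctuates at scale $\sqrt k$. Under this assumption, the gain from look-ahead is only a square root (proof in Appendix A.3).

**Theorem 3.1.** *Assume (H1) and (H2). There is $\varepsilon_0(K)>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the $k$-block decoder satisfies*

$$T(\varepsilon)=\Theta\big(L/\sqrt k\big).$$

*The constants depend only on $\lambda,K,\varepsilon$. The same holds for every $\varepsilon\in(0,1)$ once $L/k$ is sufficiently large.*

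### 3.2 Exact sampling

For $k=L$, the leading term is set by the standard deviation of the log-likelihood ratio. Its mean, the initial KL divergence, does not appear. Let $\Phi$ be the standard normal distribution function (proof in Appendix A.4).

**Theorem 3.2.** *Let $L\to\infty$ along pairs $(p_d,p_0)$ satisfying (H1) and (H2), with $k=L$ and fixed constants. Put $\sigma_L^2=\operatorname{Var}X_\emptyset$, and suppose $(X_\emptyset-m_\emptyset)/\sigma_L$ converges in law to $\mathcal N(0,1)$. For every $\varepsilon\in(0,1)$, the exact sampler satisfies*

$$\frac{T(\varepsilon)}{\sigma_L}\longrightarrow\int_{-\infty}^{\Phi^{-1}(1-\varepsilon)}\frac{ds}{\log\big(1+1/\Phi(s)\big)}.$$

The integral is finite because its integrand is asymptotic to $2/s^2$ at $-\infty$.

### 3.3 Myopic sampling

Without look-ahead, the mean determines the cost (proof in Appendix A.5).

**Theorem 3.3.** *Let $L\to\infty$. Suppose that, for a fixed $\delta$ and every $x$, the values of $\log[p_d(a\mid x)/p_0(a\mid x)]$ over $a\in\mathcal V$ lie in an interval of length $\delta$. Suppose also that $L^{-1}\log[p_d(y)/p_0(y)]\to\mu>0$ in probability for $y\sim p_d$. Let $I_L$ be $\mathrm{KL}(p_d\|p_0)$ in bits. For every $\varepsilon\in(0,1)$, the myopic decoder satisfies*

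$$1+2e^{-\delta}\le\liminf\frac{I_L}{T(\varepsilon)}\le\limsup\frac{I_L}{T(\varepsilon)}\le1+2e^{2\delta}.$$

Both bounds tend to three bits per round as $\delta\to0$, whatever the vocabulary or the dependence between tokens. One bit comes from the halving in (3). The other two come from the local normalizing constants.

## 4 Examples

**Independent tokens.** Let tokens be i.i.d. under $p_d$ and $p_0$, with distinct positive laws $P$ and $Q$. Let $\mu$ and $\sigma^2$ be the mean and variance of $\log(P/Q)$ under $P$. Assumption (H1) is immediate, (H2) follows from Hoeffding's lemma, and the classical limit theorems give the remaining hypotheses.

| Decoder | Rounds $T(\varepsilon)$ for large $L$ |
|---|---|
| Myopic | $(1+O(\delta))\,\mu L/(3\log2)$ for small $\delta$ |
| Blocks of $k$ tokens | $\Theta(L/\sqrt k)$ for small $\varepsilon$ |
| Exact GCN target | about $1.8\,\sigma\sqrt L$ at $\varepsilon=1/2$ |
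| Early stopping, depth $k$ | $\Theta(L/k+\log L)$ |

Early stopping matches the order of the exact sampler with only $\sqrt L$ tokens of look-ahead. Depth beyond $L/\log L$ changes only the constant.

**Two topics.** Without (H2), exact sampling can lose its advantage altogether. Let $p_0$ be uniform on $\{0,1\}^L$. Under $p_d$, the first token is Bernoulli$(3/4)$. The others are i.i.d. Bernoulli$(3/4)$ if it is 1, and i.i.d. Bernoulli$(7/8)$ if it is 0 (proof in Appendix A.6).

**Proposition 4.1.** *In this example, $T(1/5)=\Theta(L)$ for the exact sampler, while $T(1/5)=\Theta(\log L)$ for Algorithm 1 with $k=L$.*

## 5 Related Work

The closest work is Lamprier et al. (2022), who state convergence for the exact target and prove a one-step KL decrease for sufficiently accurate discriminators. Their Lemma A.1 is the case $k=L$ of our formula (8). They do not analyze locally normalized updates or the dependence on $L$. Their convergence argument also needs a product of normalizing constants to vanish, which follows from the bound $\bar V(\emptyset)\le1/2$ in Appendix A.1.

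MaliGAN (Che et al., 2017) weights samples by the odds $D/(1-D)$, and an optimal discriminator then recovers $p_d$ in one round. GCN uses the bounded score to avoid the variance of those weights. Our lower bounds measure what this choice costs in rounds.

Boosted density estimation also multiplies a model by successive functions of classifiers (Grover and Ermon, 2018; Cranko and Nock, 2019). For sequences, Alvarez-Melis et al. (2022) turn next-token distinguishers into locally normalized updates. Cao and Vempala (2025) extend this to blocks of $k$ tokens. These works guarantee progress in terms of a classifier's advantage. The sequential versions compare continuations of a shared real prefix, which avoids the saturation studied here.

For a fixed reward, Wang et al. (2026) give two-sided rates for reward-weighted self-training in bandits, and Chemaou et al. (2026) bound error propagation in iterated value-guided tilting. Mudgal et al. (2024) and Rohatgi et al. (2025) study guided decoding toward a fixed target. We know of no earlier matching bounds on discriminator-retraining rounds in terms of length and look-ahead for update (1).

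Several ingredients have classical counterparts. Stopping at a likelihood-ratio threshold is due to Wald (1945). A random walk conditioned to cross a high level resembles its exponentially tilted version (Asmussen, 1982), and this idea underlies Algorithm 1. The family in (8) appears in variational rejection sampling (Grover et al., 2018). Log-likelihood fluctuations govern the sample-size window of importance sampling (Chatterjee and Diaconis, 2018), and square-root schedule lengths occur in annealing (Štefankovič et al., 2009).

## 6 Conclusion

Look-ahead affects the speed of cooperative training, but it is not needed for convergence. Its best use gives $\Theta(L/k+\log L)$ rounds. The exact sequence-level target, which current decoders try to approximate, can need exponentially more.

These results count rounds with exact fitting. They do not bound search time or sample size, and Algorithm 1 relies on accurate large logits and a stored frontier. The lower bound covers updates of the form (1), which excludes uncorrected beam or most-visited-child selection. Sliding windows converge by Theorem 2.1, but we have not determined whether they attain the optimal rate.

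## A Appendix

Throughout, $\mathbb P$ and $\mathbb E$ refer to $y\sim p_d$, and constants $c,C$ may change between lines. Define

$$w_t(x)=\frac{p_t(x)}{p_d(x)},\qquad r_t(x)=\frac1{w_t(x)},\qquad \rho_t(v\mid u)=\frac{p_d(v\mid u)}{p_t(v\mid u)}.$$

Then $D_{t+1}=1/(1+w_t)$, and $w_t(y_{\le j})$ is a martingale in $j$ with mean one. Also,

$$1-\mathrm{TV}(p_t,p_d)=\mathbb E\min(1,w_t(y)).\tag{4}$$

The weight in (2) equals $p_d(v\mid u)/(\rho_t(v\mid u)+w_t(u))$. A search at $u$ therefore gives

$$\rho_{t+1}(v\mid u)=\big(\rho_t(v\mid u)+w_t(u)\big)\sum_{\text{leaves }uv'}\frac{p_d(v'\mid u)}{\rho_t(v'\mid u)+w_t(u)}.\tag{5}$$

Under (H1), successive conditioning shows that a continuation $v$ of fixed length $n$ satisfies

$$\mathbb E\big[\rho_0(v\mid u)^{-1/2}\mid u\big]\le e^{-\gamma n}.\tag{6}$$

### A.1 Proof for Theorem 2.1

Write $D=D_{t+1}$ and $V=V_{t+1}$. Since $\sum_ap_t(a\mid x)r_t(xa)=r_t(x)$ and $r\mapsto r/(1+r)$ is concave,

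$$\sum_ap_t(a\mid x)D(xa)\le D(x).$$

Expanding a leaf can therefore only lower a tree's expected score. The normalizer $\bar V(x)=\sum_ap_t(a\mid x)V(x,a)$ is the expected score of the tree at $x$. Thus $\bar V(\emptyset)\le D(\emptyset)=1/2$, and nesting gives $\bar V(xa)\le V(x,a)$.

Let $z$, of length $n$, be a leaf of the tree at its parent. Then

$$\frac{p_{t+1}(z)}{p_t(z)}=\prod_{j=1}^n\frac{V(z_{<j},z_j)}{\bar V(z_{<j})}\ge\frac{V(z_{<n},z_n)}{\bar V(\emptyset)}\ge2D(z).$$

Equivalently, $r_{t+1}(z)\le(1+r_t(z))/2$. Complete sequences are such leaves, which proves (3). Taking expectations gives the $\chi^2$ bound. Since $w_{t+1}(y)\ge\min(1,w_t(y))$, equation (4) gives monotonicity. ∎

The argument uses the decoder only at strict prefixes of $z$. Hence (3) also holds at the block boundaries of a block decoder, and at any prefix decoded myopically.

### A.2 Proof for Theorem 2.2

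**Upper bound.** Every guided value in Algorithm 1 averages scores at distance at most $k$, so the algorithm has depth $k$. We show that, at the start of each pass through the loop,

$$r_t(u)\le2\quad\text{and}\quad p_t(\cdot\mid u)=p_0(\cdot\mid u)\qquad\text{for all }u\in\mathcal F.$$

Both properties hold initially. The second is preserved because no token after the new frontier has ever been guided.

For the first, fix an incomplete $u\in\mathcal F$ and write $w=w_t(u)\ge1/2$. The logit increment in the stopping rule is $\log\rho_0(v\mid u)$. One token raises it by at most $\lambda$, so every leaf has $\rho_0\le e^{h+\lambda}$. Leaves with $\rho_0<e^h$ have depth $n$. By (6) and Markov's inequality, their conditional data probability is at most $e^{h/2-\gamma n}=e^{-h}$. Equation (5) now gives, at every leaf,

$$\rho_{t+1}(v\mid u)\le(e^{h+\lambda}+w)\left(\frac1{e^h+w}+\frac{e^{-h}}w\right)\le e^\lambda+2e^\lambda+1\le4e^\lambda.$$

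The marginal of $u$ is unchanged, so $r_{t+1}\le8e^\lambda\le2^J$ on the new frontier. By (3), the next $J$ rounds bring this ratio down to at most 2.

Every leaf has depth at least $\kappa n$, where $\kappa=\min\{1/2,\,2\gamma/(3\lambda)\}$. Along any sequence, at most $L/(\kappa k)$ passes start with $k$ or more tokens remaining. Each later pass multiplies the remaining length by at most $1-\kappa$, so there are at most $1+\kappa^{-1}\log k$ of them. The final myopic rounds give $r_t\le1+\varepsilon$ everywhere. This proves part 2.

**A counting lemma.** The following lemma gives the polynomial lower bounds in both Theorems 2.2 and 3.1.

**Lemma A.1.** *Split sequences into $n$ blocks of equal length, and call the prefixes at which blocks start roots. Give each root $u$ a non-decreasing sequence $\pi_t(u)\in[0,1]$ with $\pi_0(u)=0$. Call $u$ open at time $t$ if $\pi_t(u)<1$. Suppose there are $\eta\in(0,1)$ and $\beta>0$ such that every open root, with next block $v$, satisfies*

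$$\text{(i)}\ \ \mathbb E[\rho_t(v\mid u)^{-1/2}\mid u]\le1-\eta,\qquad\text{(ii)}\ \ \pi_{t+1}(u)-\pi_t(u)\le\beta\sqrt{w_t(u)}.$$

*Then, for every $T$,*

$$1-\mathrm{TV}(p_T,p_d)\le\frac{4T\log(1+\beta)}{\eta n}+(1-\eta)^{n/2}.$$

*Proof.* Let $u_0,\dots,u_{n-1}$ be the roots along $y$, and let $u_n=y$. Fix $t$, put $z_i=\beta\sqrt{w_t(u_i)}$, and let $o_i$ indicate that $u_i$ is open. By (i), and by Cauchy–Schwarz at the other roots,

$$\mathbb E[z_{i+1}\mid u_i]\le(1-\eta o_i)z_i.$$

Concavity of the logarithm gives

$$\mathbb E[\log(1+z_{i+1})\mid u_i]\le\log(1+z_i)-\eta o_i\frac{z_i}{1+z_i}.$$

By (ii), $\pi_{t+1}(u_i)-\pi_t(u_i)\le o_i\min(1,z_i)\le2o_iz_i/(1+z_i)$. Summing over $i$, with $z_0=\beta$, and then over $t<T$, we obtain

$$\mathbb E\sum_{i<n}\pi_T(u_i)\le\frac{2T\log(1+\beta)}\eta.$$

Let $N$ count the roots along $y$ that are open at time $T$. Markov's inequality gives $\mathbb P(N<n/2)\le4T\log(1+\beta)/(\eta n)$. Successive conditioning at time $T$ gives $\mathbb E[\sqrt{w_T(y)}\,(1-\eta)^{-N}]\le1$. Hence the event $N\ge n/2$ contributes at most $(1-\eta)^{n/2}$ to (4). ∎

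**The bound $L/k$.** Consider any depth-$k$ decoder. By (H1), $w_t(xv)\le e^{\lambda|v|}w_t(x)$. With $n(x)=\min(k,L-|x|)$, all values at $x$ therefore lie between $(1+e^{\lambda n(x)}w_t(x))^{-1}$ and 1. So does their average, and thus

$$\max_a\left|\log\frac{p_{t+1}(a\mid x)}{p_t(a\mid x)}\right|\le\log\big(1+e^{\lambda n(x)}w_t(x)\big).\tag{7}$$

Call the left side $d_t(x)$. Apply Lemma A.1 to single tokens, with $\pi_t(x)=\min\{1,\gamma^{-1}\sum_{s<t}d_s(x)\}$.

At an open prefix, $p_t(a\mid x)\le e^\gamma p_0(a\mid x)$, so (i) holds with $1-\eta=e^{-\gamma/2}$. Since $\log(1+z)\le\sqrt z$, inequality (7) gives (ii) with $\beta=e^{\lambda k/2}/\gamma$. Therefore

$$1-\mathrm{TV}(p_T,p_d)\le CTk/L+e^{-\gamma L/4},$$

which yields $T(\varepsilon)\ge cL/k$ for large $L$.

**The bound $\log L$.** We track a suffix that has barely been trained. Set

$$\theta=\frac\gamma{4(\gamma+\lambda)},\qquad n_0=L,\qquad n_{t+1}=\lfloor\theta n_t\rfloor,\qquad x_t=y_{\le L-n_t}.$$

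For a small constant $c$ and large $L$, every $T\le c\log L$ satisfies $n_T\ge\sqrt L$. Fix such a $T$. Let $G$ be the event that, for all $t\le T$,

$$w_t(x_t)\le L,\qquad \frac{w_0(x_{t+1})}{w_0(x_t)}\le e^{-\gamma(n_t-n_{t+1})}.$$

Markov's inequality and (6) give $\mathbb P(G^c)\le(T+1)(L^{-1}+e^{-\gamma\sqrt L/4})=o(1)$.

On $G$, we prove by induction that $p_t(a\mid x)\le e^{t/L^2}p_0(a\mid x)$ for every $a$ and every incomplete $x$ having $x_t$ as a prefix. This is clear for $t=0$. Suppose it holds at $t\le T$. For large $L$, every $x$ having $x_{t+1}$ as a prefix satisfies

$$e^{\lambda(L-|x|)}w_t(x)\le e^{\lambda n_{t+1}}w_t(x_{t+1})\le L\,e^{t/L-\gamma n_t+(\gamma+\lambda)n_{t+1}}\le eL\,e^{-3\gamma\sqrt L/4}\le L^{-2}.$$

Inequality (7) then gives the claim at $t+1$.

Taking $t=T$ and $x=y$ in the last display shows that $w_T(y)\le L^{-2}$ on $G$. By (4), $\mathrm{TV}(p_T,p_d)=1-o(1)$, uniformly over $T\le c\log L$ and over decoders. The two lower bounds together prove part 1. ∎

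### A.3 Proof for Theorem 3.1

Fix a root $u$, and abbreviate $X=X_u$ and $m=m_u$. For $M\ge0$, define

$$\alpha(M)=\mathbb E\left[\frac1{e^X+M}\,\Big|\,u\right],\qquad b(M)=M\alpha(M).$$

The function $\alpha$ decreases from $\alpha(0)=1$, while $b$ increases and is at most 1. Induction on (5) gives

$$\rho_t(v\mid u)=\alpha(M_t)\big(\rho_0(v\mid u)+M_t\big),\qquad M_0=0,\qquad M_{t+1}=M_t+\frac{w_t(u)}{\alpha(M_t)}.\tag{8}$$

For fixed $w$, the update $M\mapsto M+w/\alpha(M)$ is increasing. For $M>0$, it equals $M(1+w/b(M))$.

**Lemma A.2.** *Let $K'=\max(K,\lambda+1)$, and suppose $w_t(u)\ge1/2$ for all $t\ge t_0$. Then $\log M_{t+1}-\log M_t\ge\log(3/2)$ for $t>t_0$. Moreover, for every integer $s\ge1$,*

$$\log M_{t_0+1+s}\ge m-8K'k/s.$$

*Proof.* The first claim follows from $b\le1$. For the second, put $d_t=m-\log M_t$. Since $M_{t_0+1}\ge1/2$ and $m\le\lambda k$, we have $d_t\le K'k$ for $t>t_0$.

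If $d_t>0$, take $\theta=d_t/(2K'k)\in[0,1]$. The inequality $(1+e^z)^{-1}\le e^{-\theta z}$ and (H2) give

$$b(M_t)\le e^{-\theta d_t+K'k\theta^2}=e^{-d_t^2/(4K'k)}.$$

Since $\log(1+e^z/2)\ge z/2$, it follows that $d_{t+1}\le d_t-d_t^2/(8K'k)$. While $d_t$ stays positive, $1/d_t$ therefore grows by at least $1/(8K'k)$ per round. Once non-positive, $d_t$ stays so. ∎

**Upper bound.** Let $n=L/k$, and let $u_0,\dots,u_n$ be the block boundaries along $y$. Let $\tau_i$ be the first time that $r_t(u_i)\le2$, so that $\tau_0=0$. By (3), this inequality persists, and Lemma A.2 applies to $u_i$ from time $\tau_i$.

Use the lemma with $s=\lceil\sqrt k\rceil$, followed by increments of at least $\log(3/2)$. Within $C(\sqrt k+(X_{u_i}-m_{u_i})_+)$ rounds, $M_t$ reaches $e^{X_{u_i}}$. By (8), the next block of $y$ then has $\rho_t\le2$, so $r_t(u_{i+1})\le4$. Two more rounds reduce this ratio below 2. Thus

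$$\tau_{i+1}\le\tau_i+C\big(\sqrt k+(X_{u_i}-m_{u_i})_+\big).$$

By (H2), $\mathbb E\tau_n\le Cn\sqrt k=CL/\sqrt k$. After $\lceil2\mathbb E\tau_n/\varepsilon\rceil+\lceil\log_2(2/\varepsilon)\rceil$ rounds, Markov's inequality and (3) give $r_t(y)\le1+\varepsilon/2$ with probability at least $1-\varepsilon/2$. By (4), the total variation is then at most $\varepsilon$.

**Lower bound.** Let $W=(X-m)/\sqrt k$. By (H2), $\mathbb EW^2\ge1/K$ and $\mathbb EW^4\le C(K)$. Since $W$ is centered, Hölder's inequality gives

$$2\,\mathbb EW_+=2\,\mathbb EW_-=\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}.$$

By Paley–Zygmund, there is $c_0=c_0(K)>0$ such that $E_+=\{W\ge c_0\}$ and $E_-=\{W\le-c_0\}$ both have probability at least $c_0$.

Let $\pi_t(u)$ be $1+(\log M_t-m)/(c_0\sqrt k)$, clipped to $[0,1]$, with $\pi_0(u)=0$. The root is open exactly when $M_t<e^m$. We check the conditions of Lemma A.1.

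For (i), take an open root and blocks $v\in E_+$, $v'\in E_-$. By (8),

$$\frac{\rho_t(v\mid u)}{\rho_t(v'\mid u)}\ge\frac{e^{m+c_0}+M_t}{e^m+M_t}\ge\frac{1+e^{c_0}}2=:q^2>1.$$

Hence either $\rho_t\ge q$ throughout $E_+$, or $\rho_t\le1/q$ throughout $E_-$. Since $\mathbb E[\rho_t^{-1}\mid u]=1$,

$$\mathbb E[\rho_t^{-1/2}\mid u]=1-\tfrac12\mathbb E[(1-\rho_t^{-1/2})^2\mid u]\le1-\eta$$

for some $\eta=\eta(K)>0$.

For (ii), put $\bar M=\max(M_t,e^{m-c_0\sqrt k})$. The event $E_-$ gives $b(\bar M)\ge c_0/2$. Monotonicity of the update then yields $M_{t+1}\le\bar M(1+2w_t(u)/c_0)$. Therefore

$$\pi_{t+1}(u)-\pi_t(u)\le\frac{\log(1+2w_t(u)/c_0)}{c_0\sqrt k}\le\sqrt{\frac{2w_t(u)}{c_0^3k}}.$$

Lemma A.1, with $\log(1+\beta)\le\beta$, now gives

$$1-\mathrm{TV}(p_T,p_d)\le CT\sqrt k/L+(1-\eta)^{L/(2k)}.$$

Both lower bounds in the theorem follow, with $\varepsilon_0=(1-\sqrt{1-\eta})/2$. ∎

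### A.4 Proof for Theorem 3.2

The only root is $\emptyset$, and $w_t(\emptyset)=1$. In the notation of (8), put

$$s_t=\frac{\log M_t-m}{\sigma_L},\qquad F_L(s)=b(e^{m+\sigma_Ls}),\qquad\Psi(s)=\int_{-\infty}^s\frac{dz}{\log(1+1/\Phi(z))}.$$

The function $F_L$ is the distribution function of $(X-m+\xi)/\sigma_L$, where $\xi$ is an independent standard logistic variable. Since $\sigma_L\to\infty$ and $\Phi$ is continuous, $F_L\to\Phi$ uniformly. For $t\ge1$, equation (8) reads

$$s_{t+1}=s_t+\sigma_L^{-1}\log\big(1+1/F_L(s_t)\big).$$

Let $t_L(s)$ be the first time that $s_t\ge s$. Monotonicity of the update gives $s\le s_{t_L(s)}\le s+O(1/\sigma_L)$ for each fixed $s$.

Fix $R>|s|$. Lemma A.2 and $L\le K\sigma_L^2$ give $t_L(-R)\le2+C\sigma_L/R$, with $C$ independent of $R$. While $s_t\in[-R,s]$, the mean value theorem gives, uniformly,

$$\Psi(s_{t+1})-\Psi(s_t)=(1+o(1))/\sigma_L.$$

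Summing shows that $(t_L(s)-t_L(-R))/\sigma_L\to\Psi(s)-\Psi(-R)$. Letting $R\to\infty$, we conclude that $t_L(s)/\sigma_L\to\Psi(s)$.

At $t=t_L(s)$, equation (8) gives

$$w_t(y)=\frac1{F_L(s_t)\,(1+e^{X-m-\sigma_Ls_t})}.$$

This converges in law to $\mathbf 1\{Z<s\}/\Phi(s)$, where $Z$ is standard normal. By (4), the total variation at time $t_L(s)$ tends to $1-\Phi(s)$.

Total variation is non-increasing in $t$. Hence, whenever $s'<\Phi^{-1}(1-\varepsilon)<s''$, we have $t_L(s')<T(\varepsilon)\le t_L(s'')$ for large $L$. Continuity of $\Psi$ completes the proof. ∎

### A.5 Proof for Theorem 3.3

Constants in this proof may depend on $\delta$. Define

$$g(w)=\frac w{1+w},\qquad f(w)=-2w\log(1+1/w).$$

Direct differentiation gives

$$f''(w)=\frac2{w(1+w)^2}=-\frac{g''(w)}{g(w)},\qquad f(1)=-2\log2,\qquad f(0^+)=0.\tag{9}$$

**Token-level errors do not grow.** Let $\omega_t(x)$ be the maximum minus the minimum of $\log\rho_t(a\mid x)$ over $a$. The minimum is non-positive and the maximum is non-negative. Thus $\omega_t(x)\le\delta$ implies $|\log\rho_t(a\mid x)|\le\delta$.

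By (5), a round applies $s\mapsto\log(e^s+w_t(x))$ to these log-ratios, up to an additive constant. For $s\le\delta$, its derivative lies between 0 and $1-e^{-\delta}g(w_t(x))$. Hence $\omega_{t+1}(x)\le(1-e^{-\delta}g(w_t(x)))\,\omega_t(x)$. Induction and telescoping give

$$\omega_t(x)\le\delta,\qquad\sum_{t\ge0}\omega_t(x)\,g(w_t(x))\le\delta e^\delta.\tag{10}$$

**The gain in one round.** At a prefix $x$, write $w=w_t(x)$ and $w'=w_t(xa)$, with $a\sim p_d(\cdot\mid x)$. Define

$$Z_t(x)=\frac{\sum_ap_t(a\mid x)D_{t+1}(xa)}{D_{t+1}(x)}=\frac{\mathbb E[g(w')\mid x]}{g(w)}.$$

Multiplying the token updates along $y$ gives

$$\log r_{t+1}(y)=\log\frac{1+r_t(y)}2-A_t,\qquad A_t=-\sum_{j=0}^{L-1}\log Z_t(y_{\le j}).\tag{11}$$

We have $\mathbb E[w'\mid x]=w$ and $w'\in[e^{-\delta}w,e^\delta w]$. On this interval, $g(\cdot)/g(w)\in[e^{-\delta},e^\delta]$. By (9), $-g''(\cdot)/g(w)$ therefore lies between $e^{-\delta}f''$ and $e^\delta f''$. Put $\Delta_t(x)=\mathbb E[f(w')\mid x]-f(w)$. Taylor's formula with integral remainder gives

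$$e^{-\delta}\Delta_t(x)\le1-Z_t(x)\le e^\delta\Delta_t(x).$$

Since $e^{-\delta}\le Z_t(x)\le1$, we also have $1-Z_t\le-\log Z_t\le e^\delta(1-Z_t)$. With $B_t=\sum_{j<L}\Delta_t(y_{\le j})$, we obtain

$$e^{-\delta}B_t\le A_t\le e^{2\delta}B_t,\qquad B_t=2\log2+f(w_t(y))-N_t,\tag{12}$$

where

$$N_t=\sum_{j=0}^{L-1}\Big(f(w_t(y_{\le j+1}))-\mathbb E\big[f(w_t(y_{\le j+1}))\mid y_{\le j}\big]\Big).$$

**The fluctuations are negligible.** For all $z>0$,

$$|zf'(z)|\le2z\log(1+1/z)\le Cg(z)^{3/4}.$$

Group the terms of $\sum_{t<T}N_t$ by position $j$. This gives $L$ martingale differences. By Hölder's inequality and (10), the difference at $x=y_{\le j}$ has absolute value at most

$$C\sum_{t<T}\omega_t(x)\,g(w_t(x))^{3/4}\le C(\delta e^\delta)^{3/4}(\delta T)^{1/4}.$$

Hence $\mathbb E(\sum_{t<T}N_t)^2\le CL\sqrt T$. For $T=\lfloor\tau L\rfloor$ with $\tau$ fixed, the sum is $o_{\mathbb P}(L)$.

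**Counting rounds.** Since $f\le0$, equations (11) and (12) give

$$\log r_T(y)\ge\mu L-T(1+2e^{2\delta})\log2-o_{\mathbb P}(L).$$

If $\tau(1+2e^{2\delta})\log2<\mu$, then $w_T(y)\to0$ in probability. The total variation at time $T$ tends to 1, and monotonicity gives $T(\varepsilon)>T$ for large $L$.

For the converse, consider the event that $r_t(y)>L$ for all $t\le T$. On this event, $\log(1+r_t)\le\log r_t+1/L$ and $f(w_t(y))\ge-2\log(1+L)/L$. Equations (11) and (12) then give

$$0<\log r_T(y)\le\mu L-T(1+2e^{-\delta})\log2+o_{\mathbb P}(L).$$

If $\tau(1+2e^{-\delta})\log2>\mu$, the event has probability tending to zero. Outside it, (3) gives $r_T(y)\le L$, and $\lceil2\log_2L\rceil$ further rounds reduce this ratio to at most $1+1/L$. Thus $T(\varepsilon)\le T+O(\log L)$ for large $L$.

Finally, $|\log r_0(y)|\le\delta L$, so bounded convergence gives $I_L\sim\mu L/\log2$. Letting $\tau$ approach the two thresholds proves the theorem. ∎

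### A.6 Proof for Proposition 4.1

Assumption (H1) holds with fixed constants. Theorem 2.2 gives the claim for Algorithm 1, and Theorem 2.1 gives $O(L)$ rounds for the exact sampler.

For the remaining lower bound, let $X=\log r_0(y)$. Conditionally on the first token, $X/L$ converges in probability. The limit is $\mu_1=\mathrm{KL}(\mathrm{Ber}(3/4)\|\mathrm{Ber}(1/2))$ on the branch of mass $3/4$. It is $\mu_2=\mathrm{KL}(\mathrm{Ber}(7/8)\|\mathrm{Ber}(1/2))>\mu_1$ on the branch of mass $1/4$.

Choose $\mu_1<\nu<\nu'<\mu_2$. For large $L$, the first branch gives $b(M)\ge1/3$ whenever $M\ge e^{\nu L}$. Formula (8) does not require (H2), and monotonicity of its update gives $M_t\le\bar M_t:=4^te^{\nu L}$. Therefore

$$w_t(y)\le\frac{e^{-X}}{\alpha(\bar M_t)}\le3\cdot4^te^{\nu L-X}.$$

For $t\le(\nu'-\nu)L/\log4$, this is at most $3e^{\nu'L-X}$, which tends to zero in probability on the second branch. By (4), the total variation is at least $1/4-o(1)$ throughout these rounds. Hence $T(1/5)=\Omega(L)$. ∎
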